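# Cube-Root Surrogates for Submodular Functions and Their Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio $f/g$ of two monotone submodular functions on $n$ items can be minimized within $\tilde O(\sqrt n)$ by replacing $f$ with a compact surrogate. We ask how accurate such a surrogate can be. The known bounds were $\tilde O(\sqrt n)$ and $\tilde\Omega(n^{1/3})$, and we show that the exponent is $1/3$. Every nonnegative monotone submodular function is within $O(n^{1/3})$ of a surrogate that stores polynomially many of its values and can be evaluated in polynomial time. Given the surrogate, a greedy algorithm minimizes $f/g$ within $O(n^{1/3})$ for every monotone submodular $g$.

Our construction of the surrogate takes exponential time. From random examples, however, the same argument gives a polynomial-time algorithm that PMAC-learns nonnegative monotone submodular functions within $O(n^{1/3})$ under any distribution. This closes the polynomial gap left by Balcan and Harvey. We also obtain the trade-off between surrogate size and accuracy. Lower bounds match all these guarantees up to a factor $O(\log^{1/3}n)$.

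## 1. Introduction

Let $V$ be a set of $n\ge2$ items. For $f:2^V\to\mathbb R_+$, write $f(C|S)=f(S\cup C)-f(S)$. The function $f$ is *monotone submodular* if these gains are nonnegative and do not increase as $S$ grows. Throughout, $f$ and $g$ are functions of this kind, not necessarily normalized.

Bai, Iyer, Wei and Bilmes (2016) introduced ratio of submodular (RS) minimization, where $g$ is positive on nonempty sets:

$$\text{Problem 1:}\qquad \min_{\emptyset\ne X\subseteq V}\ \frac{f(X)}{g(X)}.$$

Their best general guarantee is $O(\sqrt n\log n)$. It replaces $f$ by the ellipsoidal surrogate of Goemans et al. (2009), and all but a constant factor of the loss comes from this replacement. They also prove that polynomially many value queries cannot give a factor $n^{1/2-\epsilon}$.

That lower bound concerns finding a good surrogate by querying $f$. It leaves open whether a better one exists. We therefore study:

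$$\text{Problem 2:}\qquad \text{find a short description of some }\hat f\text{ with } f\le\hat f\le\beta f .$$

Such a description is called a *$\beta$-sketch*. When counting bits, we assume that $f$ takes integer values of polynomial bit length.

Our results are summarized below. The lower bounds hold for polynomial size, communication or sample size.

| Task | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Sketching $f$ | $\tilde O(\sqrt n)$ | $O(n^{1/3})$ | $\Omega((n/\log n)^{1/3})$ |
| Problem 1, with $f$ and $g$ held by different parties | $\tilde O(\sqrt n)$ | $O(n^{1/3})$, one message | $\Omega((n/\log n)^{1/3})$, any number of rounds |
| Learning $f$ from random examples | $O(\sqrt n)$ | $O(n^{1/3})$, polynomial time | $\Omega((n/\log n)^{1/3})$ |

The first two new upper bounds allow exponential preprocessing of $f$. The third uses no preprocessing and no value queries. More generally, for every $1\le j\le n$, sketches of size $n^{O(j)}$ achieve the factor $O((n/j)^{1/3})$.

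### 1.1. Applications

**One cost, many utilities.** In data selection, a fixed cooperative cost $f$ may be paired with a new utility $g$ for each task. After $f$ has been preprocessed once, each instance can be solved within $O(n^{1/3})$ in polynomial time, with no further access to $f$.

**Communicating a valuation.** A supplier or bidder can report a monotone submodular function in one polynomial-length message. The recipient can then estimate its value on any set within $O(n^{1/3})$.

**Predicting costs from data.** Given the costs of randomly drawn sets, one can efficiently predict the cost of most future sets within $O(n^{1/3})$. The items in a set may be arbitrarily correlated.

### 1.2. Road Map

Section 2 discusses related problems and defines our surrogates. Section 3 constructs them and applies them to RS minimization. Section 4 proves the lower bounds. Section 5 gives the learning algorithm.

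## 2. Connections to Related Problems

**Connection to sketching.** Goemans et al. (2009) compute an $O(\sqrt n\log n)$-sketch from polynomially many value queries. Svitkina and Fleischer (2011) show that such algorithms lose $\Omega(\sqrt{n/\log n})$.

Badanidiyuru et al. (2012) study sketches whose construction is unrestricted. For subadditive and fractionally subadditive functions the exponent is then $1/2$. For submodular functions, the matroids of Balcan and Harvey (2011) give the lower bound $\tilde\Omega(n^{1/3})$. We know of no earlier upper bound with exponent below $1/2$ for this class.

**Connection to learning.** In the PMAC model of Balcan and Harvey (2011), the learner receives pairs $(A,f(A))$, with the sets drawn independently from an unknown distribution. With probability $1-\delta$, it must output $h$ such that

$$\Pr_A\big[h(A)\le f(A)\le\beta h(A)\big]\ge1-\epsilon. \tag{1}$$

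They obtain $\beta=O(\sqrt n)$ by a reduction to learning linear separators, and show that $\beta=\tilde\Omega(n^{1/3})$ is necessary. Our learner also fits linear separators, using new features computed from the sample.

**Connection to majorization-minimization.** The modular upper bound

$$f(A)\le f(S)+\sum_{v\in A}f(v|S)$$

goes back to Nemhauser et al. (1978). Bounds of this type drive the algorithms of Iyer et al. (2013) and the MMIN algorithm of Bai et al. (2016). We extend it by allowing larger pieces as well as single items.

A *fractional cover* of $A$ from a family $\mathcal C$ is a vector $x\in\mathbb R_+^{\mathcal C}$ with $\sum_{C\ni v}x_C\ge1$ for all $v\in A$. A *majorizer* is a pair $M=(S,\mathcal C)$, where $S\ne\emptyset$ and $\mathcal C$ contains all singletons. It stores $f(S)$ and the gains $f(C|S)$ for $C\in\mathcal C$. Its value is

$$M(A)=f(S)+\min\Big\{\sum_{C\in\mathcal C}x_Cf(C|S)\ :\ x\text{ is a fractional cover of }A\Big\},$$

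which can be computed by linear programming. The following standard fact shows that this is an upper bound.

**Lemma 2.1.** *If $x$ is a fractional cover of $A$, then $f(A|S)\le\sum_Cx_Cf(C|S)$. In particular, $f(A)\le M(A)$ for every majorizer $M$.*

*Proof.* Order $A$, and let $y_v\ge0$ be the gain of $v$ given $S$ and the earlier items of $A$. Then $y(A)=f(A|S)$. Submodularity and monotonicity give $y(A\cap C)\le f(A\cap C|S)\le f(C|S)$. Hence $y(A)\le\sum_Cx_C\,y(A\cap C)\le\sum_Cx_Cf(C|S)$. □

## 3. Surrogates and Approximation Algorithms for RS Minimization

Consider any distribution over sets of value at most $b$. We will build one majorizer that is small on half of this distribution.

For the polynomial-size case, the argument is as follows. The base set $S$ is a union of $t$ samples and costs at most $tb$. Given $S$, the intersection of two fresh samples has expected cost at most $b/t$. A fresh set can then be covered by about $t$ stored samples, together with single items of total expected cost $O(nb/t^2)$. These costs balance at $t=n^{1/3}$.

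### 3.1. Making Intersections Cheap

The first lemma uses a telescoping argument like the one that reduces correlation by conditioning in Raghavendra and Tan (2012).

**Lemma 3.1.** *Let $A,B,A_1,\dots,A_t$ be independent samples from a distribution on sets of value at most $b$, and let $S=A_1\cup\dots\cup A_t$. Then $f(S)\le tb$ and*

$$\mathbb E\,f(A\cap B|S)\le b/t .$$

*Proof.* The first claim is subadditivity. Put $S_i=A_1\cup\dots\cup A_i$, with $S_0=\emptyset$. By submodularity,

$$f(A|S_i)\le f\big(A\,\big|\,S_{i-1}\cup(A\cap A_i)\big)=f(A|S_{i-1})-f(A\cap A_i|S_{i-1}).$$

Summing over $i$ gives $\sum_{i=1}^t f(A\cap A_i|S_{i-1})\le b$. The triples $(A,A_i,S_{i-1})$ and $(A,B,S_{i-1})$ have the same distribution. Thus the $i$th term has expectation $\mathbb E f(A\cap B|S_{i-1})\ge\mathbb E f(A\cap B|S)$. □

### 3.2. Covering a Set with Samples

Fix an integer $1\le j\le n$, and put

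$$t=\big\lceil(n/j)^{1/3}\big\rceil .$$

For a list $\mathcal B=(B_1,\dots,B_{2n})$ of sets, define

$$d(v)=|\{i:v\in B_i\}|,\qquad w(v)=\frac1{\max\{1,d(v)\}},\qquad w(A)=\sum_{v\in A}w(v).$$

Algorithm 1 divides a set into rare items, items covered by a few members of $\mathcal B$, and a remainder. It does not consult $f$.

**Algorithm 1** SPLIT

```
1: Input: a set A, a list B_1, ..., B_2n, and integers j, t.
2: Q ← {v ∈ A : d(v) < jt},  R ← A \ Q,  I ← ∅.
3: while w(R ∩ B_i) > 1/t for some i do
4:     Take the least such i.  Set I ← I ∪ {i} and R ← R \ B_i.
5: end while
6: Return (Q, I, R).
```

**Lemma 3.2.** *The output satisfies $A\subseteq Q\cup R\cup\bigcup_{i\in I}B_i$ and*

$$|Q|/j+|I|\le t\,w(A). \tag{2}$$

*Moreover, $R$ has a fractional cover $x$ by sets of at most $j$ items such that, for every $S$,*

$$\sum_Cx_Cf(C|S)\le\frac1{jt}\sum_{i=1}^{2n}f(A\cap B_i|S). \tag{3}$$

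*Proof.* The inclusion is immediate. Every item of $Q$ has weight at least $1/(jt)$, so $|Q|/j\le t\,w(Q)$. Every iteration removes weight more than $1/t$, so $|I|\le t\,w(A\setminus Q)$. Adding these bounds proves (2).

For each $i$, define $z^i\in\mathbb R^{R\cap B_i}$ by $z^i_v=jt\,w(v)$. Its entries lie in $[0,1]$, because $d(v)\ge jt$ on $R$. They sum to at most $j$, by the stopping rule. The polytope $\{z:0\le z\le1,\ \sum_vz_v\le j\}$ has integral vertices. So $z^i$ is a convex combination of indicator vectors of subsets of $R\cap B_i$ with at most $j$ items.

Multiply the coefficients of these combinations by $1/(jt)$, and add over $i$ to obtain $x$. An item $v\in R$ is covered with total weight $d(v)w(v)=1$. The sets coming from index $i$ have total coefficient $1/(jt)$, and each lies in $A\cap B_i$. Monotonicity now gives (3). □

With this cover $x$, define the *charge* of $A$ by

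$$\operatorname{ch}(A)=|I|\,b+\sum_{v\in Q}f(v|S)+\sum_Cx_Cf(C|S). \tag{4}$$

**Lemma 3.3.** *Fix $T\subseteq V$ and $b\ge0$. Consider a distribution on sets $A$ that satisfy*

$$T\subseteq A,\qquad f(A)\le b,\qquad f(v|T)\le b/j\quad\text{for all }v\in A. \tag{5}$$

*Draw $A$, the members of $\mathcal B$, and $t$ further sets with union $S$, all independently. Then $\mathbb E\operatorname{ch}(A)\le3tb$.*

*Proof.* Let $p=\Pr[v\in A]$. The count $d(v)$ is binomial with parameters $2n$ and $p$, and is independent of $A$. Since $w(v)\le2/(1+d(v))$,

$$\mathbb E\big[\mathbf 1_{v\in A}\,w(v)\big]\le2p\,\mathbb E\frac1{1+d(v)}=\frac{2\big(1-(1-p)^{2n+1}\big)}{2n+1}\le\frac1n .$$

Therefore $\mathbb E\,w(A)\le1$.

We have $S\supseteq T$, so $f(v|S)\le b/j$ for $v\in Q$. By (2), the first two terms of (4) have total expectation at most $tb$. By (3) and Lemma 3.1, the last term has expectation at most $2nb/(jt^2)$. This is at most $2tb$, since $t^3\ge n/j$. □

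### 3.3. A Surrogate for All Sets

**Theorem 3.4.** *Let $f$ be nonnegative, monotone and submodular. Let $1\le j\le n$ and $t=\lceil(n/j)^{1/3}\rceil$. There is a family $\mathcal M$ of majorizers, storing $n^{2j+O(1)}$ sets and values in total, such that $\hat f(A)=\min_{M\in\mathcal M}M(A)$ satisfies*

$$f(A)\le\hat f(A)\le14\,t\,f(A)\qquad\text{for all }A\ne\emptyset .$$

*Taking $j=1$ and also storing $f(\emptyset)$ gives an $O(n^{1/3})$-sketch of polynomial size that can be evaluated in polynomial time.*

*Proof.* We first divide the nonempty sets into classes that satisfy (5).

Let the *scale* $b(A)$ be the least power of two that is at least $f(A)$, with $b(A)=0$ if $f(A)=0$. If $v$ is a most valuable item of $A$, then $f(v)\le f(A)\le nf(v)$. Hence only $O(n\log n)$ scales occur.

Let $T(A)$ consist of the first $j-1$ items chosen greedily from $A$ by marginal gain, or all of $A$ if it has fewer items. For $v\in A\setminus T(A)$, each of the $j-1$ greedy gains is at least $f(v|T(A))$. Thus $j\,f(v|T(A))\le f(A)$.

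Group the sets by the pair $(b(A),T(A))$. There are $n^{j+O(1)}$ classes, and each satisfies (5).

Fix a class with scale $b$. Apply Lemma 3.3 to the uniform distribution on its members that have not yet been handled. For some choice of $S$ and $\mathcal B$, their average charge is at most $3tb$. So at least half of them have charge at most $6tb$.

Add to $\mathcal M$ the majorizer $M=(S,\mathcal C)$, where $\mathcal C$ consists of the members of $\mathcal B$ and all sets of at most $j$ items. The singletons of $Q$, the sets $B_i$ with $i\in I$, and the cover of $R$ together form a fractional cover of $A$. Since $f(B_i|S)\le b$, every set of charge at most $6tb$ satisfies

$$M(A)\le f(S)+\operatorname{ch}(A)\le7tb\le14\,t\,f(A).$$

Mark these sets as handled and repeat. A class has at most $2^n$ members, so $n+1$ rounds suffice. Each majorizer stores $n^{j+O(1)}$ sets and values, which gives the size bound. Finally, $f\le\hat f$ by Lemma 2.1. □

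The proof gives an exponential-time construction. Polynomially many value queries cannot suffice for any construction with this accuracy, by the lower bound of Svitkina and Fleischer (2011).

### 3.4. Minimizing the Ratio

A majorizer assigns an additive cost to its pieces. We can therefore apply the greedy ratio rule of Bai et al. (2016) to the pieces.

**Algorithm 2** GREEDPIECES

```
1: Input: the majorizers of Theorem 3.4, and a value oracle for g.
2: for each majorizer (S, 𝒞) do
3:     X ← S,  z ← f(S).  Record (X, z).
4:     while g(C|X) > 0 for some C ∈ 𝒞 do
5:         Choose such a C minimizing f(C|S) / g(C|X).
6:         X ← X ∪ C,  z ← z + f(C|S).  Record (X, z).
7:     end while
8: end for
9: Return the recorded set X with the least z / g(X).
```

**Theorem 3.5.** *Given the sketch of Theorem 3.4, Algorithm 2 is a $28t$-approximation for Problem 1, for every monotone submodular $g$. It runs in time polynomial in the sketch size and makes no queries to $f$.*

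*Proof.* Each iteration adds an item, so the inner loop runs at most $n$ times. By Lemma 2.1, every recorded pair has $f(X)\le z$.

Let $X^*$ be optimal. Choose a majorizer and a fractional cover $x$ of $X^*$ whose cost $K=\sum_Cx_Cf(C|S)$ satisfies $f(S)+K\le14t f(X^*)$. As long as $g(X)<g(X^*)/2$, Lemma 2.1 applied to $g$ gives

$$\sum_Cx_C\,g(C|X)\ge g(X^*|X)>g(X^*)/2 .$$

The loop therefore continues, and the chosen piece has ratio at most $2K/g(X^*)$. At the first recorded pair with $g(X)\ge g(X^*)/2$, we have $z\le f(S)+2Kg(X)/g(X^*)$. Hence

$$\frac z{g(X)}\le\frac{2(f(S)+K)}{g(X^*)}\le28t\,\frac{f(X^*)}{g(X^*)}.\qquad\square$$

In particular, if two parties hold $f$ and $g$, one polynomial-length message suffices for an $O(n^{1/3})$-approximation.

## 4. Hardness of Sketching and RS Optimization

We use the matroid construction of Balcan and Harvey (2011), written directly as a rank formula. For a family of $2^\ell$ sets, their stated gap is of order $n^{1/3}/\ell$. A different choice of parameters gives $(n/\ell)^{1/3}$, which matches our trade-off up to $O(\log^{1/3}n)$.

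**Lemma 4.1.** *Let $\ell\ge2$ be an integer, and suppose that $\alpha=\lfloor(n/(200\ell))^{1/3}\rfloor\ge2$. Put $N=2^\ell$. There are sets $A_1,\dots,A_N$ and monotone submodular functions $f_T:2^V\to\{0,\dots,n\}$, indexed by $T\subseteq[N]$ and positive on nonempty sets, such that:*

1. *$f_T(A_i)\le2\ell$ if $i\in T$, and $f_T(A_i)\ge(2\alpha-1)\ell$ otherwise.*
2. *$f_T(A_i)$ depends on $T$ only through whether $i\in T$.*
3. *If $T\subseteq T'$, then $f_{T'}\le f_T$.*

*Proof.* Put $k=2\alpha\ell$. Form each $A_i$ from $k$ independent uniform draws from $V$, and write $A(J)=\bigcup_{i\in J}A_i$.

*Expansion.* Fix $J$ of size $1\le q\le4\alpha$, and expose its $kq$ draws in order. Given the past, each repeats an earlier draw with probability at most $kq/n\le8\alpha^2\ell/n$. The probability of at least $\ell q$ repeats is at most

$$\binom{kq}{\ell q}\Big(\frac{8\alpha^2\ell}n\Big)^{\ell q}\le\Big(\frac{16e\alpha^3\ell}n\Big)^{\ell q}\le4^{-\ell q}.$$

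There are at most $2^{\ell q}$ such sets $J$, and $\sum_{q\ge1}2^{-\ell q}<1$. We may therefore fix the $A_i$ so that

$$|A(J)|\ge(k-\ell)|J|\qquad\text{whenever }|J|\le4\alpha. \tag{6}$$

*The functions.* Define

$$F(J,X)=|X\cup A(J)|-(k-2\ell)|J|,\qquad f_T(X)=\min\Big\{k,\ \min_{J\subseteq T,\ |J|\le2\alpha}F(J,X)\Big\}.$$

We have $F(\emptyset,X)=|X|$. By (6), $F(J,X)\ge\ell|J|$ for $|J|\le4\alpha$. So $f_T$ has the stated range and is positive on nonempty sets. Monotonicity and property 3 follow from the definition.

*Submodularity.* Consider $X$ and $Y$. If either has value $k$, the submodular inequality follows from monotonicity and $f_T\le k$. Otherwise, let $J$ and $J'$ attain their values. The function $F$ is jointly submodular in $(J,X)$, being a coverage function minus a modular one. Thus

$$f_T(X)+f_T(Y)\ge F(J\cup J',X\cup Y)+F(J\cap J',X\cap Y).$$

The last term is at least $f_T(X\cap Y)$. If $|J\cup J'|\le2\alpha$, the first term is at least $f_T(X\cup Y)$ by definition. Otherwise $2\alpha<|J\cup J'|\le4\alpha$, and that term is at least $2\alpha\ell=k\ge f_T(X\cup Y)$.

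*Values on $A_i$.* Let $|J|\le2\alpha$. There are four cases:

- If $J=\emptyset$, then $F(J,A_i)=|A_i|\in[k-\ell,k]$.
- If $J\ne\emptyset$ and $i\notin J$, then (6) applied to $J\cup\{i\}$ gives $F(J,A_i)\ge k$.
- If $J=\{i\}$, then $F(J,A_i)=|A_i|-(k-2\ell)\le2\ell$.
- If $i\in J$ and $|J|\ge2$, then $F(J,A_i)\ge2\ell$.

Therefore $f_T(A_i)=|A_i|-(k-2\ell)\mathbf 1_{i\in T}$, which proves properties 1 and 2. □

**Theorem 4.2.** *Let $s\ge n$. For nonnegative monotone submodular functions, each of the following has worst-case factor $\Omega((n/\log s)^{1/3})$, regardless of running time:*

*(a) a sketching scheme that uses at most $s$ bits;*

*(b) a randomized protocol for Problem 1 that succeeds with probability $2/3$ and exchanges at most $s$ bits between the holders of $f$ and $g$;*

*(c) a PMAC learner that uses at most $s$ examples, with $\epsilon=\delta=1/10$.*

*Proof.* Apply Lemma 4.1 with $\ell=\lceil\log_2s\rceil+c$, for a sufficiently large integer constant $c$. If $\alpha<2$, the claimed bound is a constant and there is nothing to prove. Otherwise, suppose that some factor $\beta<\alpha-1/2$ is achieved.

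(a) By property 1, a $\beta$-sketch of $f_T$ determines $T$. There are $2^N$ choices of $T$, and fewer than $2^{s+1}\le 2^N$ sketches.

(b) Give the parties $f=f_T$ and $g=f_{T'}$. If $T\subseteq T'$, every ratio is at least $1$. If $i\in T\setminus T'$, then $A_i$ has ratio at most $1/(\alpha-1/2)$, so a successful run outputs a set of ratio below $1$.

With $O(n)$ further bits, the parties can evaluate this ratio. They thereby decide whether $T$ and $[N]\setminus T'$ are disjoint. Set disjointness on $N$ elements requires $\Omega(N)$ bits of bounded-error randomized communication (Kalyanasundaram and Schnitger, 1992). This is a contradiction for large $c$.

(c) Choose $T$ uniformly at random, and use the uniform distribution on the sets $A_i$. At least half of the indices do not occur in the sample. By property 2, their memberships in $T$ remain uniform given the sample. By property 1, no prediction is accurate for both possible memberships. The expected error is therefore at least $1/4$, whereas the learning guarantee makes it at most $\epsilon+\delta=1/5$. □

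For $s=n^{O(j)}$, the lower bound is $\Omega((n/(j\log n))^{1/3})$. Theorems 3.4 and 3.5 are thus optimal up to $O(\log^{1/3}n)$ for every $j$. We do not know whether this remaining factor can be removed.

## 5. Extension to Functions Given by Examples

A learner cannot query the gains $f(v|S)$. For $j=1$, however, the bound on $f(A)$ is linear in these $n$ gains, and SPLIT does not use them. They can therefore be replaced by the solution of a linear program.

Take $j=1$ and $t=\lceil n^{1/3}\rceil$. A *rule* consists of a scale $b$, a list $\mathcal B$ of $2n$ sets, and a vector $u\in\mathbb R_+^V$. If SPLIT returns $(Q,I,R)$ on $A$, the rule gives $A$ the score

$$\sigma_u(A)=|I|\,b+u(Q\cup R).$$

The rule *accepts* $A$ if $\sigma_u(A)\le12tb$.

**Algorithm 3** LEARNRULES

```
1: Input: examples (A, f(A)).
2: for each scale b occurring among the examples do
3:     U ← the example sets of scale b.
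4:     while U ≠ ∅ do
5:         Draw B_1, ..., B_2n independently and uniformly from U.
6:         Find u ≥ 0 minimizing the average of σ_u over U, subject to
               f(A) ≤ tb + σ_u(A) for every example A, of every scale.
7:         if this average is at most 6tb then
8:             Keep the rule, and delete from U the sets it accepts.
9:         end if
10:    end while
11: end for
12: Return h(A) = (least scale of a kept rule accepting A) / 2,
       with h(A) = 0 if no kept rule accepts A.
```

**Theorem 5.1.** *Under any distribution, Algorithm 3 PMAC-learns nonnegative monotone submodular functions with factor $26\lceil n^{1/3}\rceil$ from $\tilde O\big((n^3+\log(1/\delta))/\epsilon\big)$ examples. It makes no value queries. Its expected running time is polynomial in $n$, the number of examples and the bit length of their labels.*

*Proof.* Let $m$ be the number of examples.

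*Progress.* Fix an iteration, and let $S$ be the union of $t$ further independent samples from $U$. This set is used only in the analysis. Put $u_v=f(v|S)$. For every set $A$, Lemmas 2.1 and 3.2 give

$$f(A)\le f(S)+\sum_{i\in I}f(B_i|S)+u(Q\cup R)\le tb+\sigma_u(A).$$

So $u$ is feasible in line 6, whatever $S$ is drawn.

The sets in $U$ satisfy (5) with $T=\emptyset$ and $j=1$. The cover of $R$ in Lemma 3.2 then uses sets of at most one item, so $\sigma_u(A)\le\operatorname{ch}(A)$. By Lemma 3.3, the optimum in line 6 has expectation at most $3tb$ over the choice of $\mathcal B$.

By Markov's inequality, the rule is kept with probability at least $1/2$, and a kept rule accepts at least half of $U$. If $b=0$, the optimum is always zero and the rule accepts all of $U$. Each scale therefore has at most $1+\log_2m$ kept rules. This proves the running time bound.

*Accuracy on the sample.* Every example $A$ is accepted by a rule of its own scale, so $h(A)\le b(A)/2\le f(A)$. If a rule of scale $b$ accepts an example $A$, its constraint in line 6 gives $f(A)\le13tb$. Hence every example satisfies

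$$h(A)\le f(A)\le26\,t\,h(A). \tag{7}$$

*Generalization.* We use the Occam argument of Blumer et al. (1987). There are at most $2^{2n^2}$ lists $\mathcal B$. For a fixed list, acceptance is a halfspace condition on the vector $(|I|,\mathbf 1_{Q\cup R})\in\mathbb R^{n+1}$, which takes at most $2^n$ values. Halfspaces in $\mathbb R^{n+1}$ have VC dimension $n+2$, so they cut out $2^{O(n^2)}$ subsets of these values. A rule thus has $2^{O(n^2)}$ possible acceptance families.

For the fixed target $f$, only $O(n\log n)$ scales occur, as in Theorem 3.4. Consequently $h$ belongs to a class $\mathcal H$, fixed before the sample is drawn, with

$$\log|\mathcal H|=O(n^3\log n\log m).$$

A hypothesis that violates (1) with $\beta=26t$ satisfies (7) on all the examples with probability at most $e^{-\epsilon m}$. The failure probability is therefore at most $|\mathcal H|e^{-\epsilon m}$, which is at most $\delta$ for the stated sample size. □

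By Theorem 4.2(c), no learner using polynomially many examples can improve this factor by more than $O(\log^{1/3}n)$.
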